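# Online Learning of Mixtures of Switching-Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who tracks a changing best expert by running `Fixed-share` algorithms at many switching-rates. The best single rate can be learned with regret $\frac12\log T+O(1)$. We ask for the cost of competing with the best fixed convex combination of these algorithms, when the experts' losses are bounded. We show that the hierarchical algorithm `Learn-`$\alpha$ has linear regret against this class. We then determine the minimax regret, up to logarithmic factors, for every number of experts. It is $T^{3/7}$ for two experts and $T^{1/2}$ for three or more. With six or more experts, the exponent remains $1/2$ when only rates above an inverse polynomial in $T$ are allowed. We interpret the two-expert exponent in terms of hysteresis.

# Chapter 1. Introduction

## 1.1 Problem Overview

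The `Fixed-share` algorithm [Herbster and Warmuth, 1998] weights $n$ experts under the assumption that the best one changes with probability $\alpha$ in each round. The algorithm `Learn-`$\alpha$ [Monteleoni, 2003] removes the need to choose $\alpha$. It runs copies of `Fixed-share` on a grid of rates and weights them by Bayes' rule.

In the experiments of that thesis, `Learn-`$\alpha$ did better than every fixed rate that was tried. One explanation suggested there (Section 4.4.1) is that it can draw on the best linear combination of its sub-algorithms. The relative loss bounds of the thesis do not cover such combinations. They form a natural comparison class, since data may vary on several time scales at once. We study the convex combinations, which are guaranteed to give distributions over the experts, and ask how much regret is needed to match the best one.

### 1.1.1 Possible Approaches

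One can treat the sub-algorithms as unrelated forecasters. With $m$ of them, universal portfolios [Cover, 1991] give regret $O(m\log T)$ and exponentiated gradient [Helmbold *et al.*, 1996] gives $O(\sqrt{T\log m})$. On a fine grid the second bound is $O(\sqrt{T\log T})$. We know of no better earlier guarantee, and of no earlier polynomial lower bound.

The sub-algorithms are closely related, however. They see the same losses and differ in one scalar, so one might expect much smaller regret. We show that this relationship gives a polynomial saving with two experts, and none with three.

## 1.2 Related Work

### 1.2.1 Online Learning

Grids for learning a single rate were developed by Monteleoni and Jaakkola [2003] and by de Rooij and van Erven [2009]. Koolen and de Rooij [2013] survey such methods. The closest result in form to ours concerns online isotonic regression, where the minimax regret is $T^{1/3}$ up to logarithms [Kotłowski *et al.*, 2016]. There the comparator is a mixture of thresholds. Here the prediction, as a function of the rate, can cross a threshold many times, and the crossings depend on the past losses.

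### 1.2.2 Information Theory

Our lower bounds use the classical fact that regret is at least the mutual information between a randomly chosen source and its output [Merhav and Feder, 1995]. This requires the outcomes to be drawn from the comparator, so the adversary cannot simply dictate the losses.

### 1.2.3 Hysteresis

With two experts, `Fixed-share` is a smoothed form of the *stop operator*. Superpositions of such operators are classical models of hysteresis, and it is standard that their memory can be written by input sweeps of decreasing amplitude [Brokate and Sprekels, 1996]. We borrow that device in Section A.2.

## 1.3 Our Approach

For two experts, we split the predictions of the sub-algorithms into a part of low rank and a part of small variation in $\alpha$. We give an algorithm that exploits any such splitting. For the lower bounds, we show that a mixture with most of its mass on one large rate produces outcomes that the adversary can steer. The adversary then uses the sub-algorithms with small rates to perform Hadamard measurements of the remaining mass.

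# Chapter 2. Approach and Analysis

## 2.1 Mixtures of `Fixed-share` Algorithms

We use the loss of [Monteleoni, 2003]. In each round $t=1,\dots,T$ the learner chooses a distribution $p_t$ over $n$ experts and then observes losses $L(i,t)\in[0,1]$. It pays
$$-\log\langle p_t,x_t\rangle,\qquad x_t(i)=e^{-L(i,t)}.$$
Multiplying $x_t$ by a positive scalar does not affect regret. The horizon $T$ is known and large. All implied constants are absolute, and in particular independent of $n$.

`Fixed-share`$(\alpha)$ starts from the uniform distribution and updates by
$$p^\alpha_{t+1}(i)\ \propto\ \sum_k p^\alpha_t(k)\,x_t(k)\,P(i|k,\alpha),$$
where $P(i|k,\alpha)$ is $1-\alpha$ for $i=k$ and $\alpha/(n-1)$ otherwise. Its cumulative loss $L_t(\alpha)$ satisfies
$$P_t(\alpha):=e^{-L_t(\alpha)}=E\,[x_1(i_1)\cdots x_t(i_t)],\tag{2.1}$$
where $i_1,i_2,\dots$ is the Markov chain with these transitions and a uniform start.

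For a probability measure $\nu$ on $[0,1]$, the *mixture* $\nu$ plays $\int p_t^\alpha\,d\nu(\alpha)$ in every round. The measure $\nu$ is never updated. Write $L_T(\nu)$ for its cumulative loss. We study
$$R_n(T)=\inf_{\mathtt{alg}}\ \sup_{\text{losses}}\Big[L_T(\mathtt{alg})-\inf_\nu L_T(\nu)\Big].$$

Let $N$ be the least power of two with $N\ge3T^3$. The *grid* consists of the $2N$ rates with $\log\frac{1-\alpha}{\alpha}=\pm3Tk/N$, for $k=1,\dots,N$.

**Lemma 2.1.1** *Restricting $\nu$ to the grid increases $\inf_\nu L_T(\nu)$ by $O(1)$.*

**Proof** Round each $\alpha$ to the grid rate $\alpha'$ with the nearest log-odds. If the log-odds move by at most $T^{-2}$, the probability of each path in (2.1) changes by a factor between $e^{-1/T}$ and $e^{1/T}$.

Otherwise $\alpha$ and $\alpha'$ lie within $e^{-3T}$ of the same endpoint of $[0,1]$. The two path distributions are then within $Te^{-3T}$ in total variation, while the integrand in (2.1) lies in $[e^{-T},1]$.

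In both cases $P_t(\alpha')/P_t(\alpha)=e^{O(1/T)}$ for all $t\le T$. Since $\langle p_t^\alpha,x_t\rangle=P_t(\alpha)/P_{t-1}(\alpha)$, rounding changes the loss of a mixture by $O(1/T)$ per round. □

### 2.1.1 Existing Relative Loss Bounds

**Theorem 2.1.2** [Monteleoni and Jaakkola, 2003; de Rooij and van Erven, 2009] *With a suitable set of $O(\sqrt T)$ rates, `Learn-`$\alpha$ has loss at most $\min_\alpha L_T(\alpha)+\frac12\log T+O(1)$.*

**Theorem 2.1.3** [Helmbold *et al.*, 1996] *Suppose that in each round each of $m$ forecasters has a return in $[1/e,1]$, and that the loss of a convex combination is minus the logarithm of its return. Then exponentiated gradient has regret $O(\sqrt{T\log m})$ against the best fixed convex combination.*

Applying Theorem 2.1.3 to the returns $\langle p^\alpha_t,x_t\rangle$ on the grid gives
$$R_n(T)=O(\sqrt{T\log T}).\tag{2.2}$$
The guarantee for `Learn-`$\alpha$ does not extend to mixtures.

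**Lemma 2.1.4** *For $n=2$ and $T=4m$ there is a loss sequence on which*
$$\min_\alpha L_T(\alpha)-\inf_\nu L_T(\nu)\ \ge\ m\log\tfrac{35}{32}-O(1).$$
*On this sequence `Learn-`$\alpha$ has linear regret against mixtures, for every set of rates and every prior.*

**Proof** After rescaling, let $x_t=(\frac43,\frac23)$ in the first half. In the second half, alternate this vector with $(\frac23,\frac43)$.

Let $X=\mathrm{diag}(\frac43,\frac23)$, and let $\Theta_\alpha$ be the transition matrix. The symmetric matrix $X^{1/2}\Theta_\alpha X^{1/2}$ has norm
$$\Lambda(\alpha)=1-\alpha+\sqrt{(\alpha-1/9)^2+8/81}.$$
Exchanging the experts' labels in alternate rounds replaces $\alpha$ by $1-\alpha$. Hence $P_T(\alpha)=O\big((\Lambda(\alpha)\Lambda(1-\alpha))^{2m}\big)$.

The function $\Lambda$ is convex, with values $\frac43,1,\sqrt{8/9}$ at $0,\frac12,1$. With $\lambda=|1-2\alpha|$, this gives
$$\Lambda(\alpha)\Lambda(1-\alpha)\le(1+\lambda/3)\big(1-\lambda(1-\sqrt{8/9})\big).$$
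The right side increases on $[0,1]$, so $P_T(\alpha)=O((128/81)^m)$.

Now mix the rates $0$ and $1$ equally. Up to errors of bounded sum, their returns over pairs of rounds are $(\frac43,\frac43)$ and $(1,\frac89)$ in the first half. In the second half they are $(\frac43,\frac23)$ and $(\frac43,\frac43)$. The mixture therefore has loss $-m\log(\frac76\cdot\frac{10}9\cdot\frac43)+O(1)=-m\log\frac{140}{81}+O(1)$.

Finally, the loss of `Learn-`$\alpha$ is minus the logarithm of an average of the $P_T(\alpha)$, so it is at least $\min_\alpha L_T(\alpha)$. □

## 2.2 A New Relative Loss Bound

**Theorem 1** *There are constants $c,C>0$ such that*
$$c\,\frac{T^{3/7}}{\log^{9/7}T}\ \le\ R_2(T)\ \le\ C\,T^{3/7}\log^3T .$$

**Proof** The upper bound is proved in Sections 2.3 to 2.5, and the lower bound in Section A.2.

### 2.2.1 Interpretation as Hysteresis

For the rest of this chapter, $n=2$. Put $\xi_t=L(2,t)-L(1,t)\in[-1,1]$ and $S_t=\xi_1+\dots+\xi_{t-1}$. For $0<\alpha\le\frac12$, let
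$$M=\log\frac{1-\alpha}\alpha,\qquad r_t(M)=\log\frac{p_t^\alpha(1)}{p_t^\alpha(2)}.$$
Then $r_1=0$ and
$$r_{t+1}=\varphi_M(r_t+\xi_t),\qquad\varphi_M(r)=r+\log(1+e^{-r-M})-\log(1+e^{r-M}).$$
The map $\varphi_M$ is odd and nondecreasing, and
$$|\varphi_M(r)|\le\min(M,|r|),\qquad|r-\varphi_M(r)|\le e^{|r|-M}.\tag{2.3}$$
Thus the log-odds follow the increments of $S_t$ until they approach $\pm M$, where they are stopped.

Each $r_t$ is 1-Lipschitz in $M$. To see this, put $a=(1+e^{-r-M})^{-1}$ and $b=(1+e^{M-r})^{-1}\le a$. Then $\partial_r\varphi=a-b$ and $\partial_M\varphi=b-(1-a)$. So $|\partial_r\varphi|+|\partial_M\varphi|\le1$, and the claim follows by induction.

Fix $B=C_0\log T$, where $C_0\ge20$ is a sufficiently large constant. Round $u$ *touches* $M\ge2B$ if $|r_u(M)+\xi_u|\ge M-B$. The sign of the touch is the sign of $r_u(M)+\xi_u$. Write $z_t(M)=r_t(M)-S_t$. The Lipschitz property and (2.3) give three facts.

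- **(T1)** A touch of $M$ is also a touch, with the same sign, of every $M'\in[2B,M]$.
- **(T2)** A round that does not touch $M$ changes $z(M)$ by at most $e^{-B}$.
- **(T3)** A positive touch does not increase $z(M)$, and it leaves $M-B-e^{-B}\le r_{u+1}(M)\le M$. Negative touches are symmetric.

## 2.3 Algorithm `Learn-`$\nu$

Identify a distribution $p$ with $b=p(1)-p(2)\in[-1,1]$. Up to a term that does not depend on $b$, its loss is $-\log(1+by_t)$, where $y_t=\tanh(\xi_t/2)\in[-\frac12,\frac12]$. Let $f_t(\alpha)=p_t^\alpha(1)-p_t^\alpha(2)$.

Place the grid rates in increasing order on the leaves of a complete binary tree, which has $d=4N-1$ nodes. For a function $f$ on the grid and a node $I$, let $\Phi(f)_I$ be the average of $f$ below $I$ minus its average below the parent of $I$. At the root nothing is subtracted. For a measure $\nu$ on the grid, let $\theta^\nu_I$ be its mass below $I$. Telescoping along each branch gives
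$$\langle\theta^\nu,\Phi(f)\rangle=\int f\,d\nu,\qquad\|\theta^\nu\|_1=O(\log T).\tag{2.4}$$

Write $\Phi_t=\Phi(f_t)$, and let $[u]_a$ denote $u$ clipped to $[-a,a]$. The algorithm has a parameter $K\ge1$ and maintains a probability density $w_t$ on $\mathbb R^d$. The initial density is that of a sum $A+A'$ of independent vectors. The coordinates of $A$ are independent with density $\frac K2e^{-K|a|}$, and $A'\sim\mathcal N(0,K^{-2}I)$. In round $t$:

1. Compute $u_t=\int[\langle\theta,\Phi_t\rangle]_2\,w_t(\theta)\,d\theta$, and play $b_t=[u_t]_1$.
2. Let $\gamma=y_t/(1+b_ty_t)$. Set $\gamma_t=0$ if $\gamma(b_t-u_t)<0$, and $\gamma_t=\gamma$ otherwise.
3. Set $w_{t+1}(\theta)=w_t(\theta)\big(1+\frac{\gamma_t}{20}([\langle\theta,\Phi_t\rangle]_2-u_t)\big)$.

Since $|\gamma_t|\le1$, the function $w_{t+1}$ is again a probability density.

The ingredients are known. Step 3 is a Prod update [Cesa-Bianchi *et al.*, 2007; Koolen and van Erven, 2015]. Step 2 is in the spirit of the constraint reduction of Cutkosky and Orabona [2018]. The analysis uses the variational method of Kakade and Ng [2004].

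**Lemma 2.3.1** *For every loss sequence, every $\nu$ on the grid, and every subspace $W\subseteq\mathbb R^d$ chosen in hindsight, the regret of `Learn-`$\nu$ against $\nu$ is*
$$O\Big((K+\dim W)\log T+K^{-2}\sum_t\mathrm{dist}(\Phi_t,W)^2\Big),$$
*where the distance is Euclidean.*

**Proof** Let $b_t^*=\int f_t\,d\nu$ and $\psi(x)=x-x^2/10$. The regret in round $t$ is $\log(1+\gamma(b_t^*-b_t))$. We claim that it is at most $\psi(X_t)$, where $X_t=\gamma_t(b_t^*-u_t)$.

If $\gamma(b_t-u_t)<0$, then $b_t=\pm1$ has the sign of $\gamma$, so the regret is at most $0=\psi(0)$. Otherwise $\gamma(b_t^*-b_t)\le X_t\le3$. The claim then follows because $\log(1+x)\le\psi(x)$ on $(-1,2]$ and $\psi$ increases up to $5$.

Let $Q$ be a distribution with mean $\theta^\nu$. For $\theta\sim Q$, put
$$\zeta_t=\langle\theta,\Phi_t\rangle-b_t^*,\qquad\tilde\zeta_t=[b_t^*+\zeta_t]_2-b_t^*.$$
Then $E\zeta_t=0$ and $|\tilde\zeta_t|\le|\zeta_t|$. Clipping acts only when $|\zeta_t|\ge1$, so $|\tilde\zeta_t-\zeta_t|\le\zeta_t^2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac15$, we get
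$$20\,E\log\frac{w_{t+1}(\theta)}{w_t(\theta)}=20\,E\log\Big(1+\frac{X_t+\gamma_t\tilde\zeta_t}{20}\Big)\ge\psi(X_t)-2E\zeta_t^2 .$$
Also $E\log(w_{T+1}/w_1)\le D(Q\|w_1)$, where $D$ is relative entropy. Summing over $t$, the regret is at most
$$20\,D(Q\|w_1)+2\sum_tE\zeta_t^2.\tag{2.5}$$

Let $\Pi$ be the orthogonal projection onto $W$, and let $\eta$ have the law of $A$. Take $Q$ to be the law of $(\theta^\nu+\eta)+\eta'$. Here, given $\eta$, the vector $\eta'$ is Gaussian with mean $-\Pi\eta$ and covariance $K^{-2}(I-\Pi+\Pi/(dT))$.

Compare the pair $(\theta^\nu+\eta,\eta')$ with $(A,A')$. By data processing and the chain rule,
$$D(Q\|w_1)\le K\|\theta^\nu\|_1+\tfrac{K^2}2E\|\Pi\eta\|^2+\tfrac12\dim W\cdot\log(dT).$$
The covariance of $\eta$ is $2K^{-2}I$, so the middle term equals $\dim W$. Since $\|\Phi_t\|^2\le4d$, we also have
$$E\zeta_t^2\le3K^{-2}\,\mathrm{dist}(\Phi_t,W)^2+4/T.$$
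Substituting in (2.5) and using (2.4) proves the lemma. □

## 2.4 The Predictions of the Sub-algorithms

Let $\tau(r)=\tanh(r/2)$, so that $f_t=\tau(r_t(M))$ for $\alpha\le\frac12$. Note that $\tau'(r)\le2e^{-|r|}$.

**Lemma 2.4.1** *Fix a loss sequence and an integer $j\ge1$. There is a linear space $V$ of functions of $M\in[0,\infty)$, of dimension $O(Tj^{-2}\log^2T)$, such that for every $t\le T$,*
$$\tau(r_t)=g_t+h_t+e_t,$$
*where $g_t\in V$, $\|h_t\|_\infty\le1$, the total variation of $h_t$ is $O(j\log^2T)$, and $\|e_t\|_\infty=O(T^{-19})$.*

**Proof** Consider a dyadic interval of rounds $J=\{a2^l+1,\dots,(a+1)2^l\}\subseteq[1,T]$. Let $z_J$ be the function $z$ just after the last round of $J$, and put
$$M_J=2B+|J|/j.$$

*Step 1: values above $M_J$.* We show that for every real $s$, the function $\tau(z_J(M)+s)$ has variation $O(jB)$ on the interval of those $M\ge M_J$ that are touched during $J$.

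Group the touches of $M_J$ during $J$ into maximal runs of one sign. By (2.3), the positive and negative parts of $r$ each grow by at most one per round. Touches of opposite sign are therefore at least $M_J-B>|J|/j$ rounds apart, and there are at most $j+1$ runs. By (T1), the time $u(M)$ of the last touch of $M$ in $J$ is nonincreasing in $M$. So the values $M\ge M_J$ whose last touch lies in a given run form an interval.

Take $M<M'$ in this interval, and suppose by symmetry that the run is positive. Consider the difference $(z(M)-M)-(z(M')-M')$.

Round $u(M')$ touches both values. By (T3), the difference is at most $B+1$ just after that round. In the rest of $J$ there is no touch of $M'$ and no negative touch of $M$. So the difference ends at most $B+3$.

Just after round $u(M)$ the difference is at least $-B-1$, by (T3) and $r(M')\le M'$. Neither value is touched again in $J$. So the difference ends at least $-B-3$.

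Hence $z_J(M)$ is within $B+3$ of $M+c$ on the interval, for some constant $c$. Since $z_J$ is 1-Lipschitz, the variation there is at most
$$\int2\min\big(1,e^{B+3-|M+c+s|}\big)\,dM=O(B).$$
Summing over the runs proves the claim.

*Step 2: values below $M_J$.* For each integer $k$, give $[2B,M_J]$ the measure $\mu_{J,k}$ with density $e^{-|z_J(M)+k|}$. Cut this interval, from the left, into *chunks* of mass $j$ and a remainder of smaller mass. Since $\sum_ke^{-|z+k|}\le3$ for every $z$, the number of chunks over all $k$ is at most
$$3(M_J-2B)/j=3|J|/j^2.$$

Let $V$ be spanned by the functions
$$\mathbf 1_C(M)\,\tau^{(i)}(z_J(M)+k),\qquad0\le i\le\lceil2B\rceil,$$
over all $J$, all $k$, and all chunks $C$ of $\mu_{J,k}$. Since $\sum_J|J|=O(T\log T)$, the dimension is as stated.

The function $\tau$ is analytic and bounded on the strip $|\mathrm{Im}\,r|\le2$. By Cauchy's estimates and Taylor expansion, for $s\in[k,k+1]$ the function $\mathbf 1_C\,\tau(z_J+s)$ is uniformly within $O(2^{-2B})$ of an element of $V$ supported on $C$. For the same $s$, the variation of $\tau(z_J+s)$ on any subinterval of $[2B,M_J]$ is at most $2e$ times its $\mu_{J,k}$-mass.

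*Step 3: the splitting.* Partition the rounds before $t$ into $O(\log T)$ dyadic intervals $J$. By (T1), $[0,\infty)$ splits into the following intervals.

- The interval $[0,2B)$. Here put $h_t=\tau(r_t)$, which has variation at most $B$.
- The values $M\ge2B$ that have never been touched. Here put $h_t=\tau(S_t)$. The error is at most $Te^{-B}$ by (T2).
- For each $J$, the set $I_J$ of values whose last touch before $t$ lies in $J$. Here $\tau(r_t)$ is within $Te^{-B}$ of $\tau(z_J+S_t)$.

In the third case take $k=\lfloor S_t\rfloor$. On each chunk of $\mu_{J,k}$ contained in $I_J$, let $g_t$ be the approximation from Step 2 and let $h_t=0$. On the rest of $I_J$, let $h_t=\tau(z_J+S_t)$. Outside the chunks used, $g_t=0$.

The rest of $I_J$ consists of at most two intervals of mass at most $2j$, and one interval covered by Step 1. Thus each $J$ contributes $O(jB)$ to the variation of $h_t$, including the jumps at endpoints. The total is $O(jB\log T)$. □

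## 2.5 Computing the Optimal Learning Resolution

We can now prove the upper bound of Theorem 1. For $\alpha>\frac12$, the log-odds multiplied by $(-1)^{t-1}$ follow the recursion for the rate $1-\alpha$, with inputs $(-1)^{t-1}\xi_t$. So Lemma 2.4.1 applies to each half of the grid. Joining the halves gives a splitting $f_t=g_t+h_t+e_t$ on the whole grid, with bounds of the same order.

The coordinates of $\Phi(h_t)$ are at most $2$ in absolute value. On each level below the root, their absolute values sum to at most twice the variation of $h_t$. Hence $\|\Phi(h_t)\|^2=O(j\log^3T)$. Also $\|\Phi(e_t)\|^2=O(1)$, since $d=O(T^3)$. Taking $W=\Phi(V)$ in Lemma 2.3.1 and using Lemma 2.1.1, the regret is
$$O\Big(\Big(K+\frac T{j^2}+\frac{Tj}{K^2}\Big)\log^3T\Big).\tag{2.6}$$
The choice $K=T^{3/7}$ and $j=\lceil T^{2/7}\rceil$ gives $O(T^{3/7}\log^3T)$. □

### 2.5.1 Interpretation of the Exponent

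Suppose the adversary hides one bit at each of $K$ rates and arranges them in $j$ blocks. Writing one pattern of $j$ signs into the sub-algorithms takes about $jK$ rounds, and about $j$ patterns are needed. Reading all the bits then takes about $K^3/j$ rounds. The total $j^2K+K^3/j$ is smallest near $j=K^{2/3}$, where it is of order $K^{7/3}$. These are the values of $K$ and $j$ that balance (2.6). Section A.2 carries out this construction.

# Chapter 3. Generalized Result

## 3.1 Main Result for Three or More Experts

With two experts, rewriting the memory of one sub-algorithm also overwrites that of every sub-algorithm with a smaller $M$. This is the content of (T1). A third expert can serve as scratch space, which removes the restriction.

**Theorem 2 (Main Theorem)** *There are constants $c,C>0$ such that for every $n\ge3$,*
$$c\,\frac{\sqrt T}{\log^{5/2}T}\ \le\ R_n(T)\ \le\ C\sqrt{T\log T}.$$
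*For $n\ge6$, the lower bound holds even if the comparator must be supported on $[T^{-C},\frac12]$.*

**Proof** The upper bound is (2.2). The lower bounds are given in Appendix A.

## 3.2 Implications

With three experts, the one-parameter family of `Fixed-share` algorithms is as hard to combine, up to logarithms, as $T$ unrelated forecasters. Choosing the best member of the same family costs only $\frac12\log T+O(1)$.

The lower bounds already hold for predicting binary outcomes under log-loss, with all expert probabilities in $[\frac13,\frac23]$. They hold in expectation on data generated by a mixture. They also apply to learners whose forecasts are not averages of the experts' forecasts.

Our constructions for $n\le5$ use rates that are exponentially small in a power of $T$. For $n=2$, superpolynomially small rates are needed to reach the exponent $3/7$. On $[T^{-C},1-T^{-C}]$ the function $f_t$ has variation $O(\log T)$, by the Lipschitz property. The argument of Section 2.5 with $V=0$ then gives regret at most $T^{1/3}$ times a power of $\log T$.

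# Chapter 4. Conclusion

## 4.1 Summary

We showed that a mixture of switching-rates can beat every single rate by a linear amount, and that `Learn-`$\alpha$ does not recover this gain. Up to logarithmic factors, the regret needed to recover it is $T^{3/7}$ for two experts and $\sqrt T$ for more.

## 4.2 Future Work

`Learn-`$\nu$ requires integration in high dimension, and we have not given an efficient implementation. The logarithmic gaps remain open. So does the optimal regret for $n\le5$ when the rates are at least an inverse polynomial in $T$.

# Appendix A. Proofs of the Lower Bounds

## A.1 Steering and Measuring

Divide the experts into $q$ groups whose sizes differ by at most one. We use $q=2$ for $n=2$, $q=3$ for $n\ge3$, and $q=6$ for $n\ge6$. Experts in one group always predict alike. Call a union of groups *small* if it contains at most $n/2$ experts. Every group is small, and for $q=6$ so is every union of two groups.

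The outcomes are $\omega=\pm1$. The adversary uses two kinds of round.

- In an *idle* round, every expert predicts $\frac12$.
- In a *step* of size $h\in(0,\log2]$ on a small set $G$, the experts in $G$ give probability $1/(1+e^h)$ to $\omega=1$. The others give it probability $e^h/(1+e^h)$.

A step lowers the log-likelihood of $G$, relative to the rest, by $h\omega$. After subtracting $\log\frac32$, all log-losses lie in $[0,1]$.

Each construction specifies an even number $K$ of *planted rates* $\alpha_i$. Let $v$ be uniform among the vectors in $\{0,1\}^K$ with $K/2$ ones. Put
$$\nu_v=(1-\varepsilon)\delta_{\bar\alpha}+\frac{2\varepsilon}K\sum_iv_i\delta_{\alpha_i},\qquad\varepsilon=2^{-7},\qquad\bar\alpha=\frac{n-1}{2n}.$$
Each outcome is drawn from the prediction of $\nu_v$. The adversary's choices depend only on past outcomes. If $\nu_v$ has weight $p(G)$ on $G$, then a step of size $\log2$ on $G$ has
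$$E[\omega\mid\text{past},v]=(1-2p(G))/3.\tag{A.1}$$

**Lemma A.1.1** *For every small $G$ and every $h\in(0,\log2]$, there is a procedure that lowers the relative log-likelihood of $G$ by exactly $h$. Given any past and any $v$, with probability at least $1-T^{-2}$ it takes $O(\log^2T)$ rounds and keeps this log-likelihood within $O(\log T)$ of its starting value.*

**Proof** First let $h=\log2$. Repeat the following cycle: idle seven times, make a step, and make a second step if the first gave $\omega=1$. Stop as soon as the outcomes of the steps sum to one.

`Fixed-share`$(\bar\alpha)$ averages its posterior equally with the uniform distribution. After the idle rounds, its weight on $G$ is at most $\frac12+2^{-7}$. An outcome $\omega=1$ maps this weight $p$ to at most $\frac12(\frac p{2-p}+\frac12)\le\frac5{12}+2^{-7}$. The weight of $\nu_v$ on $G$ is larger by at most $\varepsilon$.

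By (A.1), the first step has mean at least $-\frac1{96}$, and the second has mean at least $\frac1{18}-\frac1{96}$. The second is made with probability at least $\frac13$. So a cycle has conditional mean at least $\frac1{216}$. By Azuma's inequality, the procedure stops within $O(\log T)$ cycles, except with probability $T^{-3}$.

For general $h$, make one step of size $h$. With probability at least $\frac13$ this finishes the task. Otherwise $2h$ remains. If $2h>\log2$, remove $\log2$ by the first procedure. Then try again with the remaining amount. With the required probability, $O(\log T)$ attempts suffice. □

Let $S\in\mathbb R^q$ be the vector of the groups' cumulative log-likelihoods, taken modulo constants. Partition the groups into small sets. Let $d\in\mathbb R^q$ be constant on each part, with range $\max d-\min d\le\lambda$.

A *move by $d$* lowers each part by $\max d$ minus its own value of $d$. It does so in $\lceil2\lambda\rceil$ equal installments, taking the parts in rotation. The move changes $S$ by exactly $d$ and takes $O((\lambda+1)\log^2T)$ rounds. For $C_0$ large, all differences between coordinates stay within $B$ of their values along the straight segment.

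If a procedure exceeds the bounds of Lemma A.1.1, the adversary *aborts* and idles for all remaining rounds. This has probability at most $1/T$. We describe the constructions on the event that it does not happen.

A *probe* of group $g$ is a step of size $\log2$ on $g$, followed by a move that undoes it. The probe *measures* a set $A$ of planted indices if, when it begins,
$$|p^{\alpha_i}(g)-\mathbf 1_A(i)|\le T^{-3}\quad\text{for every }i.$$

**Lemma A.1.2** *Suppose that every unit vector of $\mathbb R^K$ can be written as $\mathbf e_i=\sum_{s=1}^Pc_{is}\mathbf 1_{A_s}$ with $\sum_sc_{is}^2\le\kappa$, where $K,P,\kappa\le T$. Suppose that, unless it aborts, the adversary measures each $A_s$ exactly $\lceil C_1\kappa K^2\log T\rceil$ times within $T$ rounds, in a fixed order. If $C_1$ is a large enough constant, then every learner has expected regret $\Omega(K)-O(1)$ against $\nu_v$.*

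**Proof** At a probe of $g$ with outcome $\omega$, put
$$Y=\frac K{2\varepsilon}\Big(\frac{1-3\omega}2-(1-\varepsilon)p^{\bar\alpha}(g)\Big).$$
This is a function of the outcomes, and $|Y|=O(K)$. By (A.1), its conditional mean is $\sum_iv_ip^{\alpha_i}(g)$. If the probe measures $A_s$, this mean is within $KT^{-3}$ of $\langle v,\mathbf 1_{A_s}\rangle$.

Let $\bar Y_s$ be the average over the probes of $A_s$, and let $\hat v_i=\sum_sc_{is}\bar Y_s$. Then $\hat v_i-v_i$ is the sum of a martingale and a bias of at most $\sqrt{P\kappa}\,KT^{-3}\le1/T$. Stop the martingale if the adversary aborts. The squared bounds on its increments sum to $O(1/(C_1\log T))$. By Azuma's inequality and a union bound, rounding $\hat v$ recovers $v$ with probability at least $\frac12$. Fano's inequality then gives
$$I(v;\omega_1,\dots,\omega_T)\ge\tfrac12\log\tbinom K{K/2}-\log2 .$$

A learner's forecasts define a distribution $Q$ on outcome sequences. Let $P_v$ be the true distribution given $v$. The expected regret against $\nu_v$ is $E_vD(P_v\|Q)$, which is at least this mutual information. □

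## A.2 Two Experts

We use the notation of Section 2.2.1, and identify $S$ with the scalar $S_t$. Facts (T2) and (T3) imply the following. Over any stretch of rounds in which $S^-\le S\le S^+$, if $z(M)$ starts at $z_0$, then
$$\min(z_0,\,M-B-S^+)-1\ \le\ z(M)\ \le\ \max(z_0,\,-M+B-S^-)+1.\tag{A.2}$$
For the lower bound, consider the last positive touch, if there is one. The upper bound is symmetric.

Let $m$ be a power of two. Put
$$j=m^2,\qquad K=jm,\qquad W=8Bm,\qquad a_b=2W(j+2-b)\quad(1\le b\le j+1).$$
Plant the rates with
$$M_{b,k}=a_b-8Bk,\qquad1\le b\le j,\quad1\le k\le m.$$

To *write* a pattern $s\in\{\pm1\}^j$, do the following for $b=1,\dots,j$: move $S$ to $s_ba_b$, then to $-s_ba_b$, then to $0$. To *read* it, do the following for $k'=1,\dots,m$: move $S$ to $-8B(k'-\frac12)$ and probe expert 1 repeatedly. We claim that throughout the reading,
$$|z(M_{b,k})-8Bks_b|\le2B+1.\tag{A.3}$$

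By symmetry let $s_b=1$. Write $\delta=8Bk\le W$ and $M=a_b-\delta$.

When $S=a_b$, the bound $r\le M$ gives $z\le-\delta$. From then until the end of the reading, $S\ge-a_b-B$. So (A.2) gives $z\le\delta+2B+1$.

When $S=-a_b$, the bound $r\ge-M$ gives $z\ge\delta$. From then until the end of the reading, $S\le a_b-2W+B$. So (A.2) gives
$$z\ge\min(\delta,\,2W-\delta-2B)-1\ge\delta-2B-1.$$
This proves (A.3).

At a probe on level $k'$, the log-odds $r=z+S$ are therefore at least $B$ on
$$A_{s,k'}=\{(b,k):s_b=1,\ k\ge k'\},$$
and at most $-B$ elsewhere. So the probe measures this set.

Write and read each row $s$ of a $j\times j$ Hadamard matrix, and also its negative. By orthogonality,
$$\frac1j\sum_{\text{rows }s}s_b\big(\mathbf 1_{A_{s,k}}-\mathbf 1_{A_{-s,k}}\big)$$
is the indicator of $\{b\}\times\{k,\dots,m\}$. Subtracting the same expression for $k+1$, which is zero when $k=m$, gives a unit vector. Thus we may take $\kappa=4/j$.

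The moves for writing and positioning take $O(j^2K\log^3T)$ rounds in total. The probes of the $2K$ sets take $O(K^3j^{-1}\log^3T)$ rounds. Both quantities are $O(m^7\log^3T)$. So we can take $m$ of order $(T/\log^3T)^{1/7}$, and Lemma A.1.2 gives regret $\Omega(m^3)$. This completes the proof of Theorem 1. □

## A.3 Operations on the Weights

From now on we parameterize a rate by $\sigma=e^{-M}$, where $\sigma=\beta/(1-\beta)$ and $\beta=\alpha n/(n-1)$. Let $\rho_g\ge\frac1{12}$ be the fraction of the experts in group $g$. Up to a scalar, a round multiplies the vector $w\in\mathbb R^q$ of group weights first by the diagonal matrix of likelihoods, and then by $I+\sigma\rho\mathbf 1^\top$. All norms below are $\ell_1$ norms or the induced operator norms.

Let $H$ be a small set and $g$ a group outside it. The operation $\mathtt{Add}(H,g,\lambda)$ is a move by $d$ followed by a move by $-d$. Here $d$ equals $\lambda/2$ on $H$, $-\lambda/2$ on $g$, and $0$ elsewhere. The set $H$ is treated as a single part.

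**Lemma A.3.1** *Let $D\ge B$ and $M_0=1000D$. For every rate with $|M-M_0|\le D$, the following hold up to a positive scalar. In each case $\mathcal E$ denotes a matrix of norm at most $e^{-100D}$.*

1. *A move by a vector $d$ of range at most $100D$ acts as $\mathrm{diag}(e^d)(I+\mathcal E)$. A probe acts as $I+\mathcal E$.*
2. *If $|\lambda-M_0|\le D$, then $\mathtt{Add}(H,g,\lambda)$ acts as $I+\sigma c\,\mathbf e_g\mathbf 1_H^\top+\mathcal E$. The number $c$ is determined by the outcomes, is the same for all rates, and satisfies $|\log c-\lambda|\le2B$.*

*Each operation takes $O(D\log^2T)$ rounds.*

**Proof** Let $S_t$ be the change in $S$ from the start of the operation through its $t$-th round. The operation acts as
$$\mathrm{diag}(e^{S_{\rm end}})\prod_t(I+\sigma E_t),\qquad E_t(g,g')=\rho_ge^{S_t(g')-S_t(g)},$$
with later factors on the left. In case 1 we have $\|E_t\|\le e^{100D+B}$ and $\sigma\le e^{-999D}$. There are at most $T\le e^D$ factors, so the claim follows.

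In case 2, the entries of $E_t$ in row $g$ and the columns of $H$ have a common value $c_t$. Write
$$\sigma E_t=N_t+N_t',\qquad N_t=\sigma c_t\,\mathbf e_g\mathbf 1_H^\top .$$
Then $\|N'_t\|\le\sigma e^{\lambda/2+B}\le e^{-497D}$. Each $c_t$ is at most $e^{\lambda+B}$, and one of them equals $\rho_ge^\lambda$. So $c=\sum_tc_t$ is as stated, and $\sigma c\le e^{4D}$.

Since $N_tN_{t'}=0$, we have $\prod_t(I+N_t)=I+\sigma c\,\mathbf e_g\mathbf 1_H^\top$, and every subproduct has norm at most $1+\sigma c$. Expand the full product in the $N'_t$. The terms with $k\ge1$ such factors have total norm at most $(1+\sigma c)^{k+1}(Te^{-497D})^k$. The sum over $k$ is less than $e^{-100D}$. □

Let $\mathtt{Erase}(g)$ be the move by $-100D\,\mathbf e_g$. It sets $w_g$ to zero and keeps the other weights, up to an error of $2e^{-100D}\|w\|$.

Both remaining constructions take $K=2^m$ and index the planted rates by $i=0,\dots,K-1$. Let $i_l$ be the $l$-th most significant of the $m$ bits of $i$. It is constant on each of $2^l$ blocks of consecutive indices. For $s\in\{0,1\}^m$, put
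$$N_s(i)=\sum_ls_li_l,\qquad\chi_s=(-1)^{N_s}.$$
These are the Walsh functions, and
$$\mathbf e_i=K^{-1}\sum_s\chi_s(i)\,\chi_s.\tag{A.4}$$
We run through all $s$ in Gray code order, starting from zero, so that the bit $s_l$ changes $2^{m-l}$ times.

## A.4 Three or More Experts

Take $q=3$ and
$$W=40Bm,\qquad\Gamma=3W,\qquad D=K\Gamma,\qquad M_i=M_0+\Gamma i.$$
Let $\Delta_i=\log(w_1/w_2)$ for the planted rate $i$. We will arrange that $\Delta_i$ is close to $WN_s(i)$.

*Adding a constant on a prefix.* For $g\in\{1,2\}$, let $\mathtt{Kink}(g,\lambda)$ be the sequence
$$\mathtt{Erase}(3),\quad\mathtt{Add}(\{g\},3,\lambda),\quad\mathtt{Add}(\{3\},g,\lambda).$$
By Lemma A.3.1, it multiplies $w_g$ by $1+e^{2(\lambda-M)+\eta}$, where $|\eta|\le4B$ and $\eta$ does not depend on $M$. It keeps the other of $w_1,w_2$. The additive error is at most $e^{-90D}\|w\|$.

For $|a|\le\Gamma$, let $\mathtt{Shift}(i,a)$ be
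$$\mathtt{Kink}(1,\,M_i+\Gamma/2+a/4)\quad\text{followed by}\quad\mathtt{Kink}(2,\,M_i+\Gamma/2-a/4).$$
We will call it only when $|\Delta_{i'}|\le D$ for all $i'$. Between the two kinks we then have $|\Delta_{i'}|\le10D$. At the start of each kink, $w_3\le2e^{4D}\max(w_1,w_2)$. Hence $\|w\|\le e^{15D}\min(w_1,w_2)$ at those times, and the additive errors change each $\Delta_{i'}$ by at most $e^{-70D}$.

Both exponents $2(\lambda-M_{i'})+\eta$ are at least $\Gamma/4$ for $i'\le i$, and at most $-\Gamma/4$ for $i'>i$. So, up to an error $O(e^{-\Gamma/4})$, the shift adds one common amount $a'$ to all $\Delta_{i'}$ with $i'\le i$, and leaves the rest unchanged. The amount $a'$ is known to the adversary, and $|a'-a|\le8B$. The neglected errors sum to $o(1)$ over the whole sequence.

*Maintaining $N_s$.* Each shift will be assigned to a level $l\in\{1,\dots,m\}$. Let $F_l(i)$ be the sum of the amounts $a'$ applied to index $i$ by the shifts of level $l$. We keep $F_l$ constant on the blocks of level $l$, with
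$$|F_l(i)-Ws_li_l|\le8B.\tag{A.5}$$

When $s_l$ changes, go through the $2^l$ blocks from right to left. At the last index of each block, call $\mathtt{Shift}$ with $a$ equal to the new target minus the current value of $F_l$ on that block. This restores (A.5) on the block and does not affect the blocks to its right. In particular, the errors of size $8B$ do not accumulate.

When a block is reached, the earlier calls of this pass have shifted it by the net change on its right neighbor, which is at most $W+16B$ in absolute value. Thus $|a|\le2W+24B\le\Gamma$. Also $|\Delta_i|\le2(m+2)W\le D$ before every call, as required. There are at most $\sum_l2^l2^{m-l}=mK$ shifts in all.

Initially $|\Delta_i|\le\log2$. So after each pass,
$$|\Delta_i-WN_s(i)|\le8Bm+2\le W/4.$$

*Measuring.* For each $s$ and each $k=0,\dots,m$, erase group 3 and move by $-W(k-\frac12)\mathbf e_1$. Probe group 1 repeatedly, and then undo this last move. By Lemma A.3.1, these operations change each $\Delta_i$ by $o(1)$ in total, and the probes measure $A_{s,k}=\{i:N_s(i)\ge k\}$. Since
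$$\chi_s=\mathbf 1_{A_{s,0}}+2\sum_{k=1}^m(-1)^k\mathbf 1_{A_{s,k}},$$
equation (A.4) lets us take $\kappa=4(m+1)/K$.

The probes take $O(Km\cdot\kappa K^2\log^3T)$ rounds, and the other operations take $O(mKD\log^2T)$ rounds. Both quantities are $O(K^2\log^5T)$. So we can take $K$ of order $\sqrt T/\log^{5/2}T$, and Lemma A.1.2 gives the first lower bound of Theorem 2. □

## A.5 Polynomially Small Rates

Take $q=6$, $D=B$ and $\sigma_0=e^{-M_0}=T^{-1000C_0}$. Plant the rates
$$\sigma=\sigma_0y,\qquad y=2^{i/K},\qquad i=0,\dots,K-1.$$
Then $\nu_v$ is supported on $[T^{-C},\frac12]$ for an absolute constant $C$.

Let $\mathtt{Copy}(H,g)$ consist of $\mathtt{Erase}(g)$, then $\mathtt{Add}(H,g,M_0)$, and then the move that divides $w_g$ by $\sigma_0c$. By Lemma A.3.1, it replaces $w_g$ by $y\sum_{g'\in H}w_{g'}$, with an error of at most $e^{-90B}$ in operator norm.

We now define $\mathtt{Swap}(i)$. Let $y_*=2^{(i-1/2)/K}$ and $k=2\lceil100BK\rceil$. A *stage* copies one pair of groups into another pair, coordinate by coordinate, and divides the new pair by $y_*$. Perform $k$ stages,
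$$(1,2)\to(3,4)\to(5,6)\to(3,4)\to\cdots\to(5,6).$$
Then perform $\mathtt{Copy}(\{1,6\},3)$, $\mathtt{Copy}(\{2,5\},4)$, $\mathtt{Copy}(\{3\},1)$ and $\mathtt{Copy}(\{4\},2)$, and erase groups 3 to 6. Without errors, the result is
$$y^2\,(w_1+uw_2,\ w_2+uw_1,\ 0,0,0,0),\qquad u=(y/y_*)^k.\tag{A.6}$$
For indices below $i$ we have $u\le2^{-100B}$, and for the others $u\ge2^{100B}$.

To bound the errors, let $\mu=\max(1,y/y_*)$. Any $k'$ consecutive exact stages have norm at most $3\mu^{k'}$. Expanding the product as in Lemma A.3.1, the true result differs from (A.6) by $O(ke^{-90B}\mu^k)\|w\|$. The vector (A.6) has norm at least $\mu^k(w_1+w_2)$.

Suppose that groups 1 and 2 hold at least half of the weight. Then, up to an error $e^{-60B}$, the normalized output lies on these two groups. Their relative weights are kept for indices below $i$, and exchanged for the other indices. Keeping and exchanging are both isometries, so the errors of successive swaps and probes only add.

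Begin by erasing groups 2 to 6, so that $p^{\alpha_i}(1)-p^{\alpha_i}(2)$ is close to $\chi_0(i)=1$. When the Gray code changes $s_l$, apply $\mathtt{Swap}$ at the $2^l-1$ boundaries between the blocks of level $l$. This multiplies the difference by $(-1)^{i_l}$. So for each $s$, probes of groups 1 and 2 measure the sets $\{\chi_s=1\}$ and $\{\chi_s=-1\}$. By (A.4) we may take $\kappa=2/K$.

There are at most $mK$ swaps, each taking $O(K\log^4T)$ rounds. The probes take $O(K^2\log^3T)$ rounds. We can again take $K$ of order $\sqrt T/\log^{5/2}T$, and Lemma A.1.2 completes the proof of Theorem 2. □
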